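# How Large Can Clusters Be? Sharp Limits for Cross-Validation in Clustered Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large clusters can be before regression model selection breaks down. We use the framework of Hansen (2025). There are $G$ independent clusters of size at most $N$. The errors have $4r>2$ bounded moments and covariance bounded below, the dimension of the $m$th model is at least of order $m^\phi$, and the oracle mean-squared error is at least $Q\to\infty$. For cluster leverage in a stated polynomial range, we show that a uniformly asymptotically optimal selection rule exists if and only if $N\min\{G,Q^{1/\phi}\}^{1/(2r)}=o(Q)$, and that delete-cluster cross-validation is then such a rule. This allows clusters at least $\sqrt Q$ times as large as Hansen's theorem does. The lower bound applies to every rule, even when the errors are uncorrelated and their distribution is known. For nested models we obtain a different necessary and sufficient condition, which reduces to $N=o(Q)$ when the leverage bound lies between $4/G$ and a multiple of $G^{-1/(2r)}$.

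## 1 Introduction

Clusters in economic data are often large. Hansen (2025) proves that delete-cluster cross-validation (CCV) selects a regression model whose mean-squared error (MSE) is asymptotically that of the best candidate, provided the clusters are not too large. Suppose the errors have $4r$ moments and the $m$th model has at least $Am^\phi$ regressors. His Assumption 1.8 ties the largest cluster size $N$ to the oracle MSE $Q$ through

$$N=o\big(Q^{1/2-1/(2r\phi)}\big). \tag{1}$$

A restriction of this kind could reflect the proof, the CCV criterion, or the selection problem itself. This paper separates the three.

We show that a factor $\sqrt Q$ is due to the proof, and that the remaining restriction is due to the problem. If the number of clusters is unrestricted and cluster leverage vanishes, the exact condition for uniformly optimal selection is

$$N=o\big(Q^{1-1/(2r\phi)}\big). \tag{2}$$

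(When $\phi=1$ we need leverage to be $O(1/\log Q)$.) Under (2), CCV is optimal. If (2) fails, no rule is. For leverage in a polynomial range we also find the exact condition when there are only $G$ clusters. It is weaker than (2) when $G$ is of smaller order than $Q^{1/\phi}$.

The obstacle is not within-cluster correlation. In our main lower bound the covariance matrix is the identity and the error distribution is known. A cluster occasionally receives a shock which is small enough at each observation to respect the moment bound, but large in total. Such a shock looks exactly like a feature of the regression function which one of the candidate models fits.

Nested models are less exposed to these shocks, and we find their exact condition as well. With well-spread leverage it is $N=o(Q)$.

The optimality of cross-validation with independent observations is due to Li (1987) and Andrews (1991), whose arguments rest on the inequalities of Whittle (1960). Baraud (2000) gives oracle inequalities for penalized least squares with independent errors under moment conditions. Delete-cluster cross-validation goes back to Rice and Silverman (1991). Xu and Huang (2012) show that it tracks the loss at a nonrandom tuning parameter. They allow growing clusters, but require bounded fourth moments for all unit linear combinations of the standardized cluster errors. These papers and Hansen (2025) give sufficient conditions. Sufficient conditions on cluster size for inference appear in Hansen and Lee (2019) and Djogbenou, MacKinnon, and Nielsen (2019).

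Our arguments borrow several ideas. Mitchell and van de Geer (2008, Section 5.2) study selection among fixed functions with independent heavy-tailed errors. They bound the cost of selection by a power of the number of candidates, and show that single outliers mislead empirical risk minimization. Comminges, Collier, Ndaoud, and Tsybakov (2021) obtain minimax bounds from heavy-tailed noise which imitates a sparse signal. Hiding a moment in a rare event is the device of Bahadur and Savage (1956). We bound quadratic forms by decoupling and repeated use of Rosenthal's inequality, as in Giné, Latała, and Zinn (2000).

Sections 2 and 3 describe the setting and the assumptions. Section 4 bounds the regret of CCV. Section 5 gives the lower bounds. Section 6 combines them, and Section 7 concludes. The proofs are in the Appendix.

## 2 Clustered Regression

We condition on the regressors throughout. The observations satisfy

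$$Y=\mu+e,$$

where the cluster-level errors $e_g$ are independent with mean zero and covariance matrices $\Sigma_g$. Set $\Sigma=\mathrm{diag}\{\Sigma_g\}$.

Model $m\in\{1,\dots,M\}$ is a least squares regression on $k(m)$ regressors, with projection matrix $P(m)$. Let $P_g(m)$ be the diagonal block of $P(m)$ for cluster $g$, and set $H(m)=\mathrm{diag}\{P_g(m)\}$. The spectral norm $\|P_g(m)\|$ is the *leverage* of cluster $g$. The MSE of the model is

$$\mathrm{MSE}(m)=\mathbb E\|P(m)Y-\mu\|^2=\|(I-P(m))\mu\|^2+\mathrm{tr}(P(m)\Sigma).$$

## 3 Cross-Validation and Regret

The CCV criterion sums the squared errors from predicting each cluster with coefficients estimated on the others. By Lemma 4 of Hansen (2025),

$$\mathrm{CCV}(m)=\big\|(I-H(m))^{-1}(I-P(m))Y\big\|^2 .$$

Let $\widehat m_{\rm CCV}$ be a minimizer. More generally, a *rule* $\widehat m$ is any function of $Y$ and the regressors with values in $\{1,\dots,M\}$, possibly randomized. Its *regret* is

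$$\mathrm{Reg}(\widehat m)=\frac{\mathrm{MSE}(\widehat m)}{\min_m\mathrm{MSE}(m)}-1.$$

Fix constants $r>1/2$, $\phi,A,\underline\lambda\in(0,1]$, and

$$D\ge 2^{2r}\big(1+(\mathbb E|\mathrm N(0,1)|^{4r})^{1/(4r)}\big)^{4r}.$$

The limits on $A$, $\underline\lambda$, and $D$ only ensure that our examples satisfy the assumptions. They cost nothing in the upper bounds. Let $N_n$, $G_n$, $Q_n\to\infty$, and $h_n\to0$ be positive sequences, with $N_n$ and $G_n$ integers. We allow $G_n=\infty$.

**Assumption 1**

1. *There are at most $G_n$ clusters, each of size at most $N_n$.*
2. *$\mathbb E|e_{ig}|^{4r}\le D$ for every observation $i$ and cluster $g$.*
3. *$\lambda_{\min}(\Sigma_g)\ge\underline\lambda$ for all $g$.*
4. *$k(m)\ge Am^\phi$ for all $m$.*
5. *$\|P_g(m)\|\le h_n$ for all $g$ and $m$.*
6. *$\mathrm{MSE}(m)\ge Q_n$ for all $m$.*

These are Hansen's conditions with three relaxations. We do not bound $\lambda_{\max}(\Sigma_g)$, so random effects in growing clusters are allowed. We do not require $r>1$ or $r\phi>1$. And we omit (1), which is the object of study.

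Let $\mathcal F_n$ be the class of problems (regressors, models, mean, and error distribution) which satisfy Assumption 1. Let $\mathcal N_n$ be the subclass in which the models are nested. A rule is *optimal* on a sequence of classes if, for every $\epsilon>0$, the supremum over the class of $\mathbb P[\mathrm{Reg}(\widehat m)>\epsilon]$ tends to zero.

Our results are stated in terms of the indices

$$\kappa_n=\frac{N_n}{Q_n}\min\{G_n,Q_n^{1/\phi}\}^{1/(2r)},\qquad 
\kappa_n^\infty=\frac{N_n}{Q_n^{1-1/(2r\phi)}},$$

$$\nu_n=\frac{N_n}{Q_n}\Big(1+h_n\min\{G_n,Q_n/h_n\}^{1/(2r)}\Big).$$

To interpret $\kappa_n$, note that among $J$ clusters the largest $\|e_g\|^2$ can be of order $N_nJ^{1/(2r)}$. At most of order $Q_n^{1/\phi}$ models have MSE of order $Q_n$, and each can single out its own cluster. Thus $\kappa_n$ compares the largest shock which a competitive model can single out with the oracle MSE.

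## 4 Asymptotic Optimality of CCV

All statements in this section hold uniformly over the class concerned. Set $\ell_n=1$ if $\phi<1$, and $\ell_n=1+h_n\log Q_n$ if $\phi=1$.

**Theorem 1** *If $\ell_n\kappa_n^\infty\to0$, then on $\mathcal F_n$,*

$$\mathrm{Reg}(\widehat m_{\rm CCV})=O_p\big(h_n+\sqrt{\ell_n\kappa_n^\infty}\big).$$

Condition (1) says that $\kappa_n^\infty=o(Q_n^{-1/2})$. Theorem 1 therefore contains Hansen's Theorem 3 and supplies a rate for it.

The gain has two sources. The part of CCV which involves pairs of distinct clusters has standard deviation at most of order $\sqrt{N_n\mathrm{MSE}(m)}$, whereas the clustered Whittle inequality charges $N_n\sqrt{\mathrm{MSE}(m)}$. The within-cluster part is a sum of nonnegative terms. Its heavy upper tail only penalizes a model, so this tail must be controlled at the best model alone.

With few clusters the condition can be relaxed further.

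**Theorem 2** *If $h_n\le Q_n^{-\gamma}$ for some $\gamma>0$, and $\kappa_n\to0$, then on $\mathcal F_n$,*

$$\mathrm{Reg}(\widehat m_{\rm CCV})=O_p\big(h_n+\sqrt{\kappa_n}\big).$$

Under this leverage bound, $N_nG_n^{1/(2r)}=o(Q_n)$ suffices for every $\phi>0$, that is, for model lists of any polynomial growth.

For nested models the length of the list plays no role.

**Theorem 3** *If $\nu_n\to0$, then CCV is optimal on $\mathcal N_n$.*

If $h_n=O(G_n^{-1/(2r)})$, the condition is $N_n/Q_n\to0$. Consider the random-effects Example 1 of Hansen (2025). Its oracle MSE is of order $NG^{1/(1+a)}$, with $a>0$ a smoothness parameter. The example violates his eigenvalue bound as soon as $N\to\infty$. Under our moment condition and this leverage bound, Theorem 3 covers it for any cluster size as $G\to\infty$.

## 5 Lower Bounds

The following finite-sample bound is our main result.

**Theorem 4** *For each $\delta\in(0,1)$ there are constants $c,C>0$, depending only on $(r,\phi,\delta)$, with the following property. Take integers $N\ge1$ and $G\ge C$, and a real number $Q$ with $C\le Q\le NG/C$. Set $\kappa=(N/Q)\min\{G,Q^{1/\phi}\}^{1/(2r)}$. There is a design with $G$ clusters of size $N$, a list of $M$ models, one error distribution, and mean vectors $\mu_1,\dots,\mu_M$ such that:*

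1. *$\Sigma=I$, $\mathbb E|e_{ig}|^{4r}\le D$, and $k(m)\ge m^\phi$.*
2. *Every leverage is at most $C(1/G+Q/(NG))$.*
3. *The oracle MSE equals $Q$ under each $\mu_\theta$.*
4. *For every rule there is a $\theta$ such that, under $\mu_\theta$,*

$$\mathbb P\Big[\mathrm{Reg}(\widehat m)\ge c\min\{\sqrt\kappa,1\}\Big]\ge1-\delta .$$

Theorem 4 shows that the term $\sqrt{\kappa_n}$ in Theorem 2 cannot be improved by any rule, once the class admits the leverage in part 2. When in addition $h_n=O(\sqrt{\kappa_n})$, CCV attains the minimax rate of regret.

Since $\Sigma=I$, the bound survives if Hansen's eigenvalue condition is reimposed. It also applies to the Mallows criterion with the true covariance matrix, to conventional cross-validation, and to outlier-resistant criteria.

The models in Theorem 4 are not nested. Nested lists have their own limit, which is already reached with two models.

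**Theorem 5** *Suppose $h_n\ge4/G_n$ and $\nu_n\not\to0$. There is a $c>0$ such that, for infinitely many $n$, the class $\mathcal N_n$ contains two problems with the same regressors, the same two models, and the following property. Every rule has regret at least $c$ with probability at least $1/5$ in one of the two problems.*

The two terms of $\nu_n$ correspond to two obstacles. With random effects, a single coefficient can have variance of order $N_n$. With rare shocks, a model can carry estimation variance which leaves no trace in a typical sample.

## 6 The Cluster-Size Frontier

**Theorem 6** *Consider any one of the following cases.*

*(a) The class is $\mathcal F_n$ and the index is $\kappa_n$. The sequence $G_n$ is finite, and $G_n^{-\gamma_1}\le h_n\le Q_n^{-\gamma_2}$ for some $\gamma_1<1-1/(2r)$ and $\gamma_2>0$.*

*(b) The class is $\mathcal F_n$ and the index is $\kappa_n^\infty$. Here $G_n=\infty$, and either $\phi<1$ or $h_n\log Q_n=O(1)$.*

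*(c) The class is $\mathcal N_n$, the index is $\nu_n$, and $h_n\ge4/G_n$.*

*Then the following are equivalent: some rule is optimal; CCV is optimal; the index tends to zero.*

On these classes, CCV is optimal whenever any rule is. Case (b) says that the exact replacement for Hansen's Assumption 1.8 is

$$\frac{N_n^{2r}}{Q_n^{2r-1/\phi}}\to0 .$$

Table 1 illustrates the difference. When $2r\phi\le1$, no rule is optimal in case (b), even with clusters of size one.

**Table 1: Supremum of admissible $\eta$ when $N_n\asymp Q_n^\eta$ and $G_n=\infty$**

| Moments $4r$ | $\phi$ | Hansen (2025) | Exact |
|---|---|---|---|
| 3 | 1 | not covered | 1/3 |
| 4 | 1 | not covered | 1/2 |
| 8 | 1 | 1/4 | 3/4 |
| 8 | 1/2 | not covered | 1/2 |
| 16 | 1/2 | 1/4 | 3/4 |

## 7 Conclusion

Large clusters can make optimal model selection impossible, even when they induce no correlation. For the classes in Theorem 6 we have located the point at which this happens, and shown that delete-cluster cross-validation works all the way up to it.

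These are worst-case statements. Theorem 4 uses regression functions which are not uniformly bounded. Hansen's assumptions permit this, but a known bound might move the frontier. Theorem 5 uses unbounded eigenvalues, so we have not determined the nested frontier under weak within-cluster correlation. We make no claim that the term $h_n$ in the regret bounds is sharp.

## 8 Appendix

We drop the subscript $n$, and drop the argument $m$ when one model is under discussion. Set

$$q=2r>1,\qquad p=\min\{q,2\},\qquad p'=p/(p-1).$$

Constants $c,C>0$ may change from line to line. They depend only on the fixed constants of Section 3, and on $\gamma$, $\alpha$, or $\delta$ where these appear. By Jensen's inequality,

$$\mathbb E\|e_g\|^{2q}\le DN^q,\qquad\text{so}\qquad\|\Sigma\|\le CN. \tag{3}$$

For a stacked vector $\xi$, let $\xi_{(g)}$ be $\xi$ with all clusters but $g$ set to zero.

### 8.1 Probability Inequalities

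In I1–I4 the $\xi_g$ are independent with mean zero, $\xi$ stacks them, and $\alpha\ge1$.

**I1** (Rosenthal; see Hansen, 2015). For vectors of a common dimension,

$$\mathbb E\Big\|\sum_g\xi_g\Big\|^{2\alpha}\le C\Big[\Big(\sum_g\mathbb E\|\xi_g\|^2\Big)^\alpha+\sum_g\mathbb E\|\xi_g\|^{2\alpha}\Big].$$

Applied to the scalars $f_g'\xi_g$, this shows that $\max_g\mathbb E\|\xi_g\|^{2\alpha}\le\omega^\alpha$ implies

$$\mathbb E|f'\xi|^{2\alpha}\le C(\omega\|f\|^2)^\alpha. \tag{4}$$

**I2** (de la Peña and Giné, 1999, Theorem 3.1.1). If $B$ has zero diagonal blocks and $\xi^*$ is an independent copy of $\xi$, then $\mathbb E|\xi'B\xi|^{2\alpha}\le C\,\mathbb E|\xi'B\xi^*|^{2\alpha}$.

**I3** (von Bahr and Esseen, 1965). For scalars and $1\le p\le2$, $\mathbb E|\sum\xi_g|^p\le2\sum\mathbb E|\xi_g|^p$.

**I4** (Bennett, 1962). If $|\xi_g|\le\beta$ and $\sum\mathbb E\xi_g^2\le\sigma^2$, then $\mathbb P[|\sum\xi_g|>y]\le2\,(3\sigma^2/(\beta y))^{y/\beta}$.

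**I5** (Billingsley, 1999, Theorem 10.2). Let $S_0=0$ and $0=u_0\le\dots\le u_J$. If $q>1$ and $\mathbb E|S_j-S_i|^{2q}\le(u_j-u_i)^q$ for all $i<j$, then $\mathbb P[\max_j|S_j|>y]\le Cu_J^q/y^{2q}$.

### 8.2 Intermediate Results

For a given model write

$$b=(I-P)\mu,\qquad V=e'He,\qquad v=\mathbb EV=\mathrm{tr}(P\Sigma),\qquad R=\mathrm{MSE}=\|b\|^2+v.$$

Let $K=(I-H)^{-1}$ and $B=(I-P)K^2(I-P)-I$. Let $B_d$ be the block diagonal part of $B$, and set

$$B_o=B-B_d,\qquad a=(I-P)K^2b,\qquad U=e'B_oe.$$

**Lemma 1** *If $h\le1/2$, then $\mathrm{CCV}-e'e=S+2a'e+U$, where*

$$(1-h)(\|b\|^2+V)\le S\le(1+6h)(\|b\|^2+V).$$

*Furthermore, $\|a\|\le4\sqrt R$ and $\|B_o\|\le6$. If $u$ is supported on one cluster, then $\|B_ou\|^2\le81\,u'Hu$.*

**Proof.** Expanding $\|K(b+(I-P)e)\|^2$ gives the identity with $S=b'K^2b+e'B_de$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, we have $I\le K^2\le I+6H$.

Put $\widetilde P=K(P-H)$. Its diagonal blocks vanish, and $K(I-P)=I-\widetilde P$. Hence $B_d$ is the block diagonal part of $\widetilde P'\widetilde P$. This matrix lies between $(P-H)^2$ and $(1+6h)(P-H)^2$, and the block diagonal part of $(P-H)^2$ is $H-H^2$. Thus $(1-h)H\le B_d\le(1+6h)H$, which gives the bounds on $S$.

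From $\|K^2\|\le4$ we get $\|a\|\le4\|b\|$ and $\|B\|\le3$, and so $\|B_o\|\le6$.

If $u$ is supported on one cluster, then $\|Pu\|^2=u'Hu$ and $\|B_ou\|\le\|Bu\|$. Since $Bu=(I-P)(K^2-I)(u-Pu)-Pu$,

$$\|Bu\|\le6\|Hu\|+3\|Pu\|+\|Pu\|\le9\sqrt{u'Hu}.\qquad\blacksquare$$

**Lemma 2** *Let $h,\epsilon\le1/10$. Suppose that for every $m$,*

$$|a_m'e|\le\epsilon R_m,\qquad|U_m|\le\epsilon R_m,\qquad V_m\ge v_m-\epsilon R_m,$$

*and that $V_m\le v_m+\epsilon R_m$ at one minimizer of $R_m$. Then $\mathrm{Reg}(\widehat m_{\rm CCV})\le16(h+\epsilon)$.*

**Proof.** By Lemma 1, $\mathrm{CCV}(m)-e'e\ge(1-h-4\epsilon)R_m$ for every $m$. At the minimizer it is at most $(1+7h+4\epsilon)R_m$. Now use $1-h-4\epsilon\ge1/2$. ∎

**Lemma 3** *If $Q\ge1$, $\alpha>1/\phi$, and $y\ge4/\phi$, then*

$$\sum_m(Q/R_m)^\alpha\le CQ^{1/\phi},\qquad\sum_m\exp\big(-y\sqrt{R_m/Q}\big)\le C\exp(-y)\,Q^{1/\phi}.$$

**Proof.** We have $R_m\ge\max\{Q,\underline\lambda Am^\phi\}$. Splitting the sum at $m=Q^{1/\phi}$ gives the first bound. The second follows from the first with $\alpha=2/\phi$, because $\sqrt x\ge1+\frac12\log x$. ∎

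**Lemma 4** *Let $W_j=\sum_g\mathbb E(e_g'P_ge_g)^j$. Then*

$$W_q\le C(hN)^q\min\{G,v/h\},\qquad W_p\le v^{(q-p)/(q-1)}\,W_q^{(p-1)/(q-1)}.$$

*For $y>0$,*

$$\mathbb P[|V-v|>y]\le CW_p/y^p,\qquad\mathbb P[V<v-y]\le\exp\big(-c\,(y^p/W_p)^{1/(p-1)}\big).$$

**Proof.** By (3), $W_q\le DN^q\sum_g\|P_g\|^q$. The last sum is at most $Gh^q$, and also at most $h^{q-1}k\le h^{q-1}v/\underline\lambda$. The bound on $W_p$ is Hölder's inequality, since $W_1=v$. The first tail bound follows from I3.

For the second, $\exp(-x)\le1-x+x^p$ for $x\ge0$. Hence $\mathbb P[V<v-y]\le\exp(-ty+t^pW_p)$ for all $t>0$. Take $t=(y/(2W_p))^{1/(p-1)}$. ∎

### 8.3 Proof of Theorem 1

The hypothesis forces $q\phi>1$. Put $Z=hN^{q/(q-1)}$. By Lemma 4,

$$W_q\le CRZ^{q-1},\qquad W_p\le CRZ^{p-1}. \tag{5}$$

Since $p'/2\le q/(q-1)$, and $\ell\kappa^\infty\le1$ for large $n$,

$$\frac{Z\log Q}{Q}=\frac{h\log Q}{Q^{(1/\phi-1)/(q-1)}}\,(\kappa^\infty)^{q/(q-1)}\le C(\ell\kappa^\infty)^{p'/2}. \tag{6}$$

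In particular $Z\le Q$ for large $n$. Fix $t\ge1$ and set $\epsilon=t\sqrt{\ell\kappa^\infty}$. We check the conditions of Lemma 2.

By (3) and (4), $\mathbb E|a'e|^{2q}\le C(NR)^q$. For $U$, apply I2, and then (4) conditionally on $e^*$. Next apply I1 to $B_oe=\sum_gB_oe_{(g)}$, using the last claim of Lemma 1. With (5) this gives

$$\mathbb E|U|^{2q}\le CN^q\,\mathbb E\|B_oe\|^{2q}\le CN^q(v^q+W_q)\le C(NR)^q.$$

By Markov's inequality and Lemma 3,

$$\sum_m\mathbb P\big[|a_m'e|+|U_m|>\epsilon R_m\big]\le C\Big(\frac{N}{\epsilon^2Q}\Big)^qQ^{1/\phi}\le Ct^{-2q}.$$

By (6), $\epsilon^{p'}Q/Z\ge ct^{p'}\log Q$. Lemma 4 and (5) then give, for each model,

$$\mathbb P[V>v+\epsilon R]\le C(\log Q)^{1-p},\qquad\mathbb P[V<v-\epsilon R]\le\exp\big(-ct^{p'}(R/Q)\log Q\big).$$

We use the first bound at one minimizer of $R_m$, where it tends to zero. We sum the second over $m$. By Lemma 3 the sum is at most $CQ^{1/\phi-ct^{p'}}$, which tends to zero if $t$ is large.

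Thus for every large $t$, the regret is at most $16(h+t\sqrt{\ell\kappa^\infty})$ with probability at least $1-Ct^{-2q}-o(1)$. ∎

### 8.4 Proof of Theorem 2

Along indices where $G\ge Q^{1/\phi}$, Theorem 1 applies, as $\ell$ is bounded and $\kappa=\kappa^\infty$. So assume $\kappa=NG^{1/q}/Q$.

A unit vector in the range of $P$ has squared norm at least $1/G$ on some cluster, so $h\ge1/G$. Hence for large $n$,

$$Q^\gamma\le G\le Q^q. \tag{7}$$

Fix $t\ge D$ and set $\tau=tNG^{1/q}=t\kappa Q$, which is at most $Q$ for large $n$. Set $\epsilon=L\sqrt{\tau/Q}$, where $L\ge18$ is a constant chosen below. Then

$$\epsilon R=L\sqrt{\tau R}\,\sqrt{R/Q}. \tag{8}$$

*Truncation.* By (3), the event $\max_g\|e_g\|^2\le\tau$ has probability at least $1-Dt^{-q}$, and $\sum_g\mathbb E\|e_g\|^{2q}\le\tau^q$. Define

$$\bar e_g=e_g\mathbf 1\{\|e_g\|^2\le\tau\},\qquad\eta=\mathbb E\bar e,\qquad\xi=\bar e-\eta,\qquad\bar V=\bar e'H\bar e.$$

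Then $\|\xi_g\|\le2\sqrt\tau$ and $\mathrm{var}(\xi_g)\le\Sigma_g$. Since $\mathbb Ee_g=0$,

$$\|\eta\|\le\sum_g\frac{\mathbb E\|e_g\|^{2q}}{\tau^{q-1/2}}\le\sqrt\tau,\qquad|\mathbb E\bar V-v|\le h\sum_g\frac{\mathbb E\|e_g\|^{2q}}{\tau^{q-1}}\le h\tau.$$

On the truncation event, $e=\xi+\eta$ and $V=\bar V$. By Lemma 1 and (8), each of $|a'\eta|$, $|\eta'B_o\eta|$, and $|\mathbb E\bar V-v|$ is at most $\epsilon R/3$. It therefore suffices to show that, with probability tending to one, each of

$$a'\xi,\qquad2\eta'B_o\xi,\qquad\xi'B_o\xi,\qquad\bar V-\mathbb E\bar V$$

is at most $\epsilon R/3$ in absolute value for all models.

*Linear terms.* Both have the form $f'\xi$ with $\|f\|\le12\sqrt R$. Apply I4 with $\beta=24\sqrt{\tau R}$, $\sigma^2=CNR$, and $y=\epsilon R/3$. Here

$$y/\beta=(L/72)\sqrt{R/Q},\qquad3\sigma^2/(\beta y)\le CN/(L\tau)\le G^{-1/q}$$

if $L$ is large. By (7) and Lemma 3, the failure probabilities sum over $m$ to at most $CQ^{1/\phi-\gamma L/(72q)}$. Choose $L$ so that this exponent is negative.

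*Quadratic terms.* Let $\alpha>1/\phi$ be a large constant. Apply I2, and then I1 conditionally on $\xi^*$:

$$\mathbb E|\xi'B_o\xi|^{2\alpha}\le CN^\alpha\,\mathbb E\|B_o\xi\|^{2\alpha}+C\sum_g\mathbb E\big|(B_o\xi_{(g)})'\xi^*\big|^{2\alpha}.$$

By Lemma 1, $\|B_o\xi_{(g)}\|^2\le Ch\tau$ and $\sum_g\mathbb E\|B_o\xi_{(g)}\|^2\le81v$. So I1 gives $\mathbb E\|B_o\xi\|^{2\alpha}\le CR^\alpha$. Applying (4) conditionally on $\xi_g$ bounds each summand by $C(h\tau^2)^\alpha$. As $\tau\le R$,

$$\mathbb E|\xi'B_o\xi|^{2\alpha}\le C(\tau R)^\alpha\big(G^{-\alpha/q}+Gh^\alpha\big).$$

The summands of $\bar V$ lie in $[0,h\tau]$ and have total mean at most $v$. So I1 gives $\mathbb E|\bar V-\mathbb E\bar V|^{2\alpha}\le C(h\tau R)^\alpha$.

By Markov's inequality, (7), (8), and Lemma 3, the failure probabilities for these two terms sum to at most

$$CQ^{1/\phi}\big(Q^{-\gamma\alpha/q}+Q^{q-\gamma\alpha}\big),$$

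which tends to zero for large $\alpha$.

Lemma 2 now bounds the regret by $16(h+L\sqrt{t\kappa})$ with probability at least $1-Dt^{-q}-o(1)$. ∎

### 8.5 Proof of Theorem 3

We first show that

$$\max_m\frac{|b_m'e|+|V_m-v_m|+|e'P_me-v_m|}{R_m}=o_p(1). \tag{9}$$

Fix $\epsilon\in(0,1)$.

*Linear term.* By nesting, $\|b_l-b_m\|^2=\|b_l\|^2-\|b_m\|^2$ for $l<m$. This also holds with the added vector $b_{M+1}=0$. So (3), (4), and I5, with the models in reverse order, give

$$\mathbb P\Big[\max_{m:\|b_m\|^2\le x}|b_m'e|>y\Big]\le C(Nx)^q/y^{2q}.$$

For the models with $2^jQ\le R_m<2^{j+1}Q$, take $x=2^{j+1}Q$ and $y=\epsilon2^jQ$. Summing over $j\ge0$ gives

$$\mathbb P\Big[\max_m|b_m'e|/R_m>\epsilon\Big]\le C\big(N/(\epsilon^2Q)\big)^q\to0.$$

*Quadratic terms, one model.* Put $x=\max\{Q,v\}\le R$. Independence across clusters gives

$$\mathbb E(e'Pe-V)^2\le2\,\mathrm{tr}(P\Sigma P\Sigma)\le CNx.$$

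By Lemma 4, $W_q/x^q\le C\nu^q(Q/x)^{q-1}$, and hence $W_p/x^p\le C\nu^{q(p-1)/(q-1)}(Q/x)^{p-1}$. Chebyshev's inequality and Lemma 4 yield

$$\mathbb P\big[|V-v|+|e'Pe-V|>\epsilon x\big]\le o(1)\,(Q/x)^{p-1}, \tag{10}$$

where the $o(1)$ does not depend on the model.

*Quadratic terms, all models.* Let $y_j=Q((1+\epsilon)^j-1)$ for $j\ge0$. Put model $m$ in cell $j$ if $y_j\le v_m<y_{j+1}$. Such a model has $x_m\ge Q(1+\epsilon)^j/2$, and the width of its cell is at most $2\epsilon x_m$.

Apply (10) to the first and last model of every nonempty cell. The bounds form a geometric series, so their sum is $o(1)$. By nesting, $v_m$, $V_m$, and $e'P_me$ are all nondecreasing in $m$. Outside the exceptional events, both $V_m$ and $e'P_me$ are therefore within $5\epsilon x_m$ of $v_m$ for every $m$. This proves (9).

*The criterion.* Let $\widehat e=(I-P)Y=e+b-Pe$. For $h\le1/2$ we have $I+2H\le K^2\le I+(2+8h)H$. Therefore

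$$\mathrm{CCV}-e'e=\|b\|^2+2b'e-e'Pe+(2+O(h))\,\|H^{1/2}\widehat e\|^2.$$

By the triangle inequality,

$$\big|\,\|H^{1/2}\widehat e\|-\sqrt V\,\big|\le\sqrt{h(\|b\|^2+e'Pe)}.$$

With (9) and $h\to0$, this shows that $\mathrm{CCV}(m)-e'e=R_m(1+o_p(1))$ uniformly in $m$. The result follows. ∎

### 8.6 Proof of Theorem 4

*Parameters.* Set

$$k=\lfloor Q/2\rfloor,\qquad J=\min\{\lfloor G/2\rfloor,\lfloor k^{1/\phi}\rfloor\},\qquad d=\min\{N,\lfloor k^{1/\phi}/J\rfloor\},\qquad M=Jd,$$

$$\pi=\frac4{\delta J},\qquad s^2=\min\Big\{N\pi^{-1/q},\ \frac d{2\pi}\Big\}.$$

If $C$ is large, then $\pi\le\delta/2$. We have $M\le k^{1/\phi}$ and $M\ge\min\{JN,k/2\}$. Since $d/(2\pi)=\delta M/8$ and $J\ge c\min\{G,Q^{1/\phi}\}$,

$$s^2\ge c\min\{NJ^{1/q},Q\}\ge cQ\min\{\kappa,1\}. \tag{11}$$

*Errors.* In each of the first $J$ clusters choose $d$ orthonormal vectors whose entries are at most $\sqrt{2/N}$ in absolute value. The discrete cosine basis provides them. Extend them by zeros to the full sample, and label them $u_1,\dots,u_M$.

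For $j\le J$, let $\zeta_j$ equal zero with probability $1-\pi$. Otherwise let it be uniform over the $2d$ vectors $\pm u_m$ belonging to cluster $j$. Take the $\zeta_j$ independent. The covariance matrix of $s\sum_j\zeta_j$ is

$$\Gamma=(\pi s^2/d)\sum_mu_mu_m'.$$

It is block diagonal and satisfies $\Gamma\le I/2$. Set

$$e=\varepsilon+s\sum_j\zeta_j,$$

where $\varepsilon\sim\mathrm N(0,I-\Gamma)$ is independent of the $\zeta_j$.

The clusters are independent and $\Sigma=I$. Each entry of $s\zeta_j$ has $4r$th absolute moment at most $\pi(2s^2/N)^q\le2^q$. Minkowski's inequality gives $\mathbb E|e_{ig}|^{4r}\le D$.

*Models.* From the remaining clusters form $\lceil k/N\rceil$ disjoint groups of

$$T=\big\lfloor\lfloor G/2\rfloor/\lceil k/N\rceil\big\rfloor$$

clusters each. The conditions on $G$ and $Q$ give $T\ge1$ and $1/T\le C(1/G+Q/(NG))$.

For each group and each position $i\le N$, take the normalized indicator of position $i$ in the clusters of that group. Let $w_1,\dots,w_k$ be $k$ of these orthonormal vectors. The diagonal blocks of $\sum_iw_iw_i'$ are at most $I/T$.

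Put

$$\beta=\frac T{T+1}\ge\frac12,\qquad t=s+\sqrt{(Q-k)/\beta},\qquad L=t\sqrt T.$$

Model $m$ has the $k\ge M^\phi$ orthogonal regressors

$$Lw_1+tu_m,\quad w_2,\ \dots,\ w_k .$$

The leverage of the cluster containing $u_m$ is $t^2/(L^2+t^2)=1/(T+1)$. Every other leverage is at most $1/T$. This proves parts 1 and 2.

*Means.* Let $\mu_\theta=Lw_1+su_\theta$. Each model has variance term $k$. Projecting $\mu_\theta$ on $Lw_1+tu_m$, and using $L^2/(L^2+t^2)=\beta$, we find

$$\mathrm{MSE}(\theta)=k+\beta(t-s)^2=Q,\qquad\mathrm{MSE}(m)=k+s^2+\beta t^2\quad(m\ne\theta).$$

The difference is at least $2\beta s(t-s)=2s\sqrt{\beta(Q-k)}\ge s\sqrt Q$. This proves part 3. By (11), any choice other than $\theta$ has regret at least $c\min\{\sqrt\kappa,1\}$.

*Identification of $\theta$.* Let $\mathbb P_\theta$ be the law with mean $\mu_\theta$. Let $\mathbb P_0$ be the law with mean $Lw_1$ and the same errors. Suppose $u_\theta$ belongs to cluster $j$. The distribution of $Y$ under $\mathbb P_\theta$ given $\zeta_j=0$ equals its distribution under $\mathbb P_0$ given $\zeta_j=u_\theta$. Hence for any rule,

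$$\mathbb P_\theta[\widehat m=\theta]\le\pi+\mathbb P_0[\widehat m=\theta\mid\zeta_j=u_\theta]\le\pi+\frac{2d}\pi\,\mathbb P_0[\widehat m=\theta].$$

The average of the right side over the $M=Jd$ values of $\theta$ is $\pi+2/(\pi J)\le\delta$. So some $\theta$ satisfies part 4. ∎

### 8.7 Proof of Theorem 5

Let $T=\lceil1/h\rceil$. For large $n$ we have $2\le T\le2/h\le G/2$. Form $k+1$ groups of $T$ clusters of size $N$, with $k$ chosen below. Let $w_0,\dots,w_k$ be the normalized group indicators.

Model 1 uses $w_0$, and model 2 uses $w_0,\dots,w_k$. All leverages are at most $1/T\le h$. Let $\mu=z+\theta w_1$, where $z$ is orthogonal to every $w_i$ and $\|z\|^2=Q$. Both models then have MSE at least $Q$.

Along a subsequence, one of the two terms of $\nu$ is at least some $c_0>0$.

*Case 1: $N/Q\ge c_0$.* Take $k=1$. Let $e_{ig}$ be the sum of an individual effect and a cluster effect, all independent and standard normal. With $\sigma^2=N+1$,

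$$\mathrm{MSE}(1)=Q+\theta^2+\sigma^2,\qquad\mathrm{MSE}(2)=Q+2\sigma^2.$$

Model 1 is best when $\theta=0$, and model 2 is best when $\theta=\sqrt2\sigma$. In either problem the wrong choice has regret at least $\sigma^2/(Q+2\sigma^2)\ge c$.

The statistic $w_1'Y\sim\mathrm N(\theta,\sigma^2)$ is sufficient for $\theta$. So every rule errs in one of the two problems with probability at least $\Phi(-1/\sqrt2)>1/5$.

*Case 2: $(hN/Q)\min\{G,Q/h\}^{1/q}\ge c_0$.* Take $k=\min\{\lfloor G/T\rfloor-1,\lceil Q\rceil\}$ and $J=kT$. Then $J\ge\min\{G,Q/h\}/3$. Set

$$\Delta=c_0Q/12,\qquad s^2=2T\Delta,\qquad\theta^2=k+\Delta/2.$$

The hypothesis of this case and $T\le2/h$ give $s^2\le NJ^{1/q}$.

In the first problem, $e\sim\mathrm N(0,I)$. In the second, each of the $J$ clusters in groups $1,\dots,k$ independently receives a further shock with probability $1/(2J)$. The shock adds $s/\sqrt N$, with a common random sign, to every observation in the cluster. Its $4r$th moment is $(s^2/N)^q/(2J)\le1$, so both problems belong to $\mathcal N_n$.

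In both problems $\mathrm{MSE}(1)=Q+1+k+\Delta/2$. The value of $\mathrm{MSE}(2)$ is $Q+1+k$ in the first and $Q+1+k+\Delta$ in the second. Since $k\le Q+1$, the wrong choice has regret at least $c$ in either problem.

With probability at least $1/2$ no shock occurs, and the data then have the same distribution as in the first problem. If a rule picks model 1 with probability at least $1/3$ in the first problem, we are done. Otherwise it picks model 2 with probability at least $(1/2)(2/3)=1/3$ in the second. ∎

### 8.8 Proof of Theorem 6

If the index tends to zero, CCV is optimal by Theorem 2 in case (a), Theorem 1 in case (b), and Theorem 3 in case (c). It remains to show that no rule is optimal otherwise. In case (c) this is Theorem 5.

In case (a), suppose $\kappa\ge c_0>0$ along a subsequence. Then $Q/(NG)\le G^{1/q-1}/c_0$. Also $G\to\infty$, since $h\to0$. So Theorem 4 with $\delta=1/2$ applies for large $n$. Its leverage is $O(G^{1/q-1})$, which is eventually below $G^{-\gamma_1}\le h$. Its problems therefore belong to $\mathcal F_n$, and no rule is optimal.

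In case (b), apply Theorem 4 with a number of clusters which exceeds $Q^{1/\phi}$ and is large enough to bring the leverage below $h$. Then $\kappa=\kappa^\infty$, and the same conclusion follows. ∎
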